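\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\vq}{\boldsymbol{q}}
\newcommand{\qs}{q_\Sigma}
\newcommand{\qb}{\overline{q}_\Sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\Op}{O_\prec}
\newcommand{\amax}{A_{\max}}
\newcommand{\smax}{S_{\max}}
\allowdisplaybreaks

\title{Load balancing under Join the Shortest Queue:\\ Gaussian fluctuations and the limit law for every\\ many-server heavy-traffic exponent}
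\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the discrete-time load balancing system with $N$ servers and load $1-N^{-\alpha}$, in which all the jobs that arrive in a slot join one shortest queue. Hurtado-Lange and Maguluri proved that the scaled total queue length is asymptotically exponential if $\alpha>4$. We find its limit law for every $\alpha>0$. We assume identical servers with bounded, nondegenerate, aperiodic service, and arrival batches whose fluctuations are of order $\sqrt N$ in every moment. The main result is a central limit theorem for all $\alpha<3/2$, with a rate in Wasserstein distance. The variance is asymptotic to an explicit multiple of $N^2$ for $\alpha<3/4$, and of $N^{1+4\alpha/3}$ for $3/4<\alpha<3/2$. At $\alpha=3/4$ we determine only its exponent. The Gaussian range is sharp: after centering at $N^2/2$, the limit is exponential for $\alpha>3/2$, and it is an exponential plus a tilted Brownian excursion area at $\alpha=3/2$. The central limit theorem rests on a bound for the time during which one extra job affects the system.
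\end{abstract}

\section{Introduction}

In a load balancing system, a dispatcher assigns incoming jobs to $N$ parallel servers, and each server works through its own queue. The basic routing rule is Join the Shortest Queue (JSQ). The stationary distribution under JSQ has no known closed form in general, so it is studied through limits.

In classical heavy traffic, $N$ is fixed and the load tends to one. The queues then become equal to first order, a property called state space collapse (SSC), and the scaled total queue length becomes exponential \cite{FS,ES}. In many-server heavy traffic, $N$ grows and the load is $1-N^{-\alpha}$. For Poisson arrivals that are routed one at a time to exponential servers, this regime has been analyzed for $\alpha<1/2$ \cite{LY}, $\alpha=1/2$ \cite{EG,Br}, $1/2<\alpha<1$ \cite{ZBM} and $\alpha=1$ \cite{GW}. In that continuous-time model the exponential limit was proved for $\alpha>2$ in \cite{HM22}, and then for $\alpha>1$ in \cite{JHM}.

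We study the discrete-time model of Hurtado-Lange and Maguluri \cite{HM}, where the arrivals of a slot are routed together. They proved the exponential limit for $\alpha>4$ and asked what happens for $\alpha\in(1,4]$. Zhou and Shroff \cite{ZS} extended their theorem to a class of routing policies, again for $\alpha>4$. The continuous-time results do not carry over. Here about $N$ jobs land on one queue in each slot, so the queue lengths are spread over a range of order $N$. The system is closer to a many-server queue with almost deterministic service times; see \cite{JMM} for the deterministic case.

\begin{table}[ht]
\centering
\caption{The total queue length in the discrete-time model, under assumptions (A1) and (A2).}\label{tab}
\medskip
\begin{tabular}{|l|l|l|l|}
\hline
Value of $\alpha$ & Fluctuations & Limit law & Reference\\ \hline
$(0,3/4)$ & $N$ & Gaussian & Theorem \ref{thm}(a)\\
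$3/4$ & $N^{1+o(1)}$ & Gaussian & Theorem \ref{thm}(a)\\
$(3/4,3/2)$ & $N^{1/2+2\alpha/3}$ & Gaussian & Theorem \ref{thm}(a)\\
$3/2$ & $N^{3/2}$ & Exponential plus tilted area & Theorem \ref{thm}(b)\\
$(3/2,4]$ & $N^{\alpha}$ & Exponential, after centering & Theorem \ref{thm}(c)\\
$(4,\infty)$ & $N^{\alpha}$ & Exponential & \cite{HM,ZS}\\ \hline
\end{tabular}
\end{table}

Our main contribution is a central limit theorem for the total queue length for all $\alpha<3/2$ (Theorem \ref{thm}(a)), with a rate of convergence (Theorem \ref{thm:Stein}). We compute the asymptotic variance for $\alpha\ne3/4$. We assume that the servers are identical, with nondegenerate and aperiodic service, and that the arrivals satisfy a moment condition. These are (A1) and (A2) below. The estimates needed for this theorem also give the limits for $\alpha\ge 3/2$, so we obtain a nondegenerate limit law for every $\alpha$ (Table \ref{tab}).

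For $3/4<\alpha<3/2$, the fluctuations are polynomially smaller than the mean excess of the total over $N^2/2$. A scaling limit of that excess therefore does not determine them. We instead prove that the queueing system itself has short-range dependence. One extra job stops affecting the system after about $N^{4\alpha/3}$ slots (Proposition \ref{prop:life}). The reason is that long-lived perturbations would force a larger variance than the system has. The total is then a sum of locally dependent terms, and Stein's method \cite{Ross} applies. A scaling limit is needed only to identify the variance.

Several tools come from elsewhere. Monotonicity of the sorted queue lengths is in the spirit of Kiefer and Wolfowitz \cite{KW}. Keeping servers busy with artificial work is a device of Gamarnik and Goldberg \cite{GG}. Our renewal equation is an analogue of Reed's equation for the $G/GI/N$ queue \cite{Reed}. The extra job is a second-class particle \cite{Lig}, and we measure its spreading by counting meetings of two copies, as in \cite{FF}. The scaling limit is a stochastic heat equation with a wall \cite{NP,FO}. Its stationary law is an area-tilted Brownian path, a type of measure studied in \cite{FSp,ISV}. We compare it with the queue by mollifying supersolutions, as Krylov does for difference schemes \cite{Kr}.

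Section \ref{sec:model} gives the model and the main result, and Section \ref{sec:ssc} gives the SSC estimates. Section \ref{sec:life} studies the extra job. Section \ref{sec:stein} proves the Gaussian limit, and Section \ref{sec:large} treats $\alpha\ge3/2$. The longer supporting proofs are in the appendices.

\subsection{Notation}

For a sequence $x$ we write $x[k,t)=\sum_{l=k}^{t-1}x(l)$. We use $x^\pm$ for positive and negative parts, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\Rightarrow$ for convergence in distribution. The variable $Z$ is standard normal. The zeros of the Airy function are $-\omega_1>-\omega_2>\cdots$, with $\omega_1\approx2.338$. Constants $c,C>0$ do not depend on $N$, and $N$ is always large.

An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(N^{-D})$ for every $D$. Following \cite{EKY}, we write $X\prec y$ or $X=\Op(y)$ if, for every $\delta>0$, $|X|\le N^\delta y$ w.o.p. A quantity is \emph{negligible} if it is $\Op(N^{-D})$ for every $D$. Such statements are uniform in their parameters. We use three standard facts without comment, always with $y\ge N^{-C}$.
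\begin{itemize}
\item Polynomially many such bounds hold simultaneously. By a grid argument, this extends to real parameters in a polynomial range, for functions with polynomial Lipschitz or H\"older constants.
\item If $X\prec y$ and $\|X\|_{p'}\le N^C$, then $\|X\|_p\le N^\delta y$ for $p<p'$ and every $\delta>0$.
\item If polynomially many martingale differences satisfy $|D_i|\le N^C$ and $\sum D_i^2\prec y^2$, then $\sum D_i\prec y$. This follows from Burkholder's inequality.
\end{itemize}

\section{Model}\label{sec:model}

There are $N$ queues, and $q_i(k)$ is the length of queue $i$ at the start of slot $k$. In that slot a batch of $a(k)$ jobs joins a shortest queue $i^*(k)$, with ties broken at random. Then server $i$ offers $s_i(k)$ units of service. Thus
\begin{equation}\label{eq:dyn}
q_i(k+1)=q_i(k)+a(k)\mathbf 1\{i=i^*(k)\}-s_i(k)+u_i(k),
\end{equation}
where the unused service $u_i(k)$ is the least nonnegative amount that makes the right side nonnegative. The sequences $a,s_1,\dots,s_N$ are independent, and each is i.i.d.\ with values in $\bZ_+$. Put $\eps=N^{-\alpha}$. As in \cite{HM}, we assume
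\[
a\le N\amax,\quad \E a=N(1-\eps),\quad \Var a=N\sigma_a^2,\qquad
s_i\le\smax,\quad \E s_i=1,\quad \Var s_i=\sigma_s^2,
\]
with $\sigma^2=\sigma_a^2+\sigma_s^2>0$. We use two further assumptions.
\begin{itemize}
\item[(A1)] All servers have the same service law, which does not depend on $N$.
\item[(A2)] We have $\sigma_s>0$, the support of the service law has greatest common divisor $1$, and $\|a-\E a\|_p\le C_p\sqrt N$ for every $p<\infty$.
\end{itemize}
The last condition holds, for example, if $a$ is a sum of $N$ independent, uniformly bounded variables. Since $\E s_i=1$, the condition $\sigma_s>0$ implies $\bP(s_i=0)>0$.

Write $\qs(k)=\sum_iq_i(k)$ and $m(k)=\min_iq_i(k)$. Unless we say otherwise, the chain is stationary and indexed by $\bZ$, and $\qb=\qs(0)$. The results hold for any stationary distribution. Let $\Upsilon$ be exponential with mean $\sigma^2/2$.

\begin{theorem}\label{thm}
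Assume (A1) and (A2), and let $N\to\infty$.
\begin{itemize}
\item[(a)] If $0<\alpha<3/2$, then $(\qb-\E\qb)/\sqrt{\Var\qb}\Rightarrow Z$. Moreover,
\[
\Var\qb=\begin{cases}
(1+o(1))\,\bigl(\sigma_a^2+\tfrac12\sigma_s^2\bigr)N^2,&0<\alpha<3/4,\\[3pt]
N^{2+o(1)},&\alpha=3/4,\\[3pt]
(1+o(1))\,\dfrac{\omega_1}{9}\Bigl(\dfrac{\sigma^4}{2}\Bigr)^{2/3}N^{1+4\alpha/3},&3/4<\alpha<3/2.
\end{cases}
\]
\item[(b)] If $\alpha=3/2$, then $N^{-3/2}(\qb-N^2/2)\Rightarrow\Upsilon+\mathcal A$. Here $\mathcal A$ is independent of $\Upsilon$. Its law is that of the area of a standard Brownian excursion, weighted by $e^{-2x/\sigma^2}$ and normalized.
\item[(c)] If $\alpha>3/2$, then $N^{-\alpha}(\qb-N^2/2)\Rightarrow\Upsilon$. This part does not need (A2), and for $\alpha>2$ it does not need (A1) either.
\end{itemize}
\end{theorem}

For $\alpha>2$ the centering in (c) vanishes in the limit, so Theorem \ref{thm} contains \cite[Theorem 1]{HM}. The following crude bound lets us pass from bounds w.o.p.\ to means and variances.

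\begin{lemma}\label{lem:mom}
A stationary distribution exists, and each one satisfies $\E\|\vq\|^3\le CN^6\eps^{-3}$.
\end{lemma}
\begin{proof}
Since $Nm\le\qs$ and $\|\vq\|\le\qs$, the drift of $\|\vq\|^2$ is at most $2(m\E a-\qs)+CN^2\le-2\eps\|\vq\|+CN^2$. In one slot $\|\vq\|$ changes by at most $CN$. Hence the drift of $\|\vq\|^4$ is at most
\[
-4\eps\|\vq\|^3+CN^2\|\vq\|^2+CN^4\le-\eps\|\vq\|^3+CN^6\eps^{-2}.
\]
The Foster--Lyapunov criterion and its moment bound give both claims.
\end{proof}

\section{State Space Collapse}\label{sec:ssc}

In this model the queues do not become equal. Their sorted lengths approach a staircase. We first compare the total with a single pooled queue,
\[
Q(t)=\sup_{n\ge0}d[t-n,t),\qquad d(k)=a(k)-\sum_is_i(k).
\]

\begin{definition}
Let $N^{1/4}\le\beta\le N^{1/2}$. A chain $(\vq(k))_{k\ge0}$, not necessarily stationary, is \emph{$\beta$-regular} if $\max_iq_i(0)\le2N$ w.o.p.\ and $m(k)\prec\beta$ for $k\ge0$.
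\end{definition}

\begin{proposition}\label{prop:pool}
\begin{itemize}
\item[(i)] We have $Q\prec N+\eps^{-1}$. If $\alpha>1$, then $\eps Q\Rightarrow\Upsilon$.
\item[(ii)] We have $\qs=Q+\Op(N^2)$.
\item[(iii)] Under (A1), $\qs=Q+N^2/2+\Op(N^{3/2}+N^2\eps)$ and $m\le Q/N+\Op(\sqrt N)$.
\item[(iv)] Under (A1) and (A2), if $\alpha\le3/2$ then the stationary chain is $\sqrt N$-regular.
\end{itemize}
\end{proposition}

For $3/4\le\alpha\le3/2$ the relevant length scale is
\[
\ell=\eps^{-2/3}=N^{2\alpha/3}\in[\sqrt N,N].
\]

\begin{proposition}\label{prop:height}
Under (A1) and (A2), if $3/4\le\alpha\le3/2$ then the stationary chain is $\sqrt\ell$-regular.
\end{proposition}

These propositions are proved in Appendices \ref{app:pool} and \ref{app:height}. Under (A1), there are two useful ways to index the service variables.

\emph{By rank.} Let $q_{(1)}\le\dots\le q_{(N)}$ be the sorted lengths, with $i^*$ first. Let $\hat s_j(k)$ be the service offered to the queue of rank $j$. These variables are i.i.d. In one slot we add $a(k)$ to the first coordinate, subtract the $\hat s_j(k)$, take positive parts and sort. Each operation is monotone. So two sorted chains driven by the same \emph{inputs} $a(k),\hat s_j(k)$ stay ordered if they start ordered.

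\emph{By batch.} Let $R_k(n)=s_{i^*(k)}[k,k+n)$ until queue $i^*(k)$ receives another batch. From then on, continue $R_k$ with fresh independent steps. In each slot, distinct walks use distinct service variables, selected before their values are seen. So the $R_k$ are independent random walks, independent of the batch sizes. A queue whose last batch before time $t$ came in slot $k$ has length
\begin{equation}\label{eq:batch}
\bigl(m(k)+a(k)-R_k(t-k)\bigr)^+.
\end{equation}

Let $M_t(y)=\#\{i:q_i(t)>y\}$, so that $\qs(t)=\sum_{y\ge0}M_t(y)$.

\begin{lemma}\label{lem:stair}
Assume (A1) and (A2). In a $\beta$-regular chain, for $t\ge3N$ and $y\ge0$,
\begin{equation}\label{eq:profile}
M_t(y)=\E(a-y)^++\Op(\beta).
\end{equation}
If also $\alpha\ge1/2$, then w.o.p.\ the batches of any $3N/4$ consecutive slots join distinct queues, and
\begin{equation}\label{eq:sum}
q_{(j)}(t)=j+\Op(\sqrt N),\qquad \qs(t)=\frac{N^2}{2}-N^2\eps+\sum_{n=1}^Nm(t-n)+\Op(N).
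\end{equation}
\end{lemma}
\begin{proof}
W.o.p.\ all lengths stay at most $2N$, and a queue with no batch in the last $3N$ slots is empty. For $1\le n\le3N$, the variables $V_n=a(t-n)-R_{t-n}(n)$ are independent, and $V_n=\E a-n+\Op(\sqrt N)$. For $y\ge-N$ let $D_t(y)=\#\{n:V_n>y\}$. All but $\Op(\sqrt N)$ of these indicators are constant w.o.p. Wald's identity for the mean and Hoeffding's inequality for the fluctuation give
\begin{equation}\label{eq:D}
D_t(y)=\E(a-y)^++\Op(N^{1/4}).
\end{equation}

Suppose that $m\le B$ on $[t-3N,t)$. By \eqref{eq:batch},
\begin{equation}\label{eq:MD}
M_t(y)\le D_t(y-B).
\end{equation}
If $V_n>B$, the queue chosen at $t-n$ has stayed above the minimum and has not been chosen again. So $M_t(y)\ge D_t(\max\{y,B\})$. Taking $B=N^\delta\beta$ proves \eqref{eq:profile}.

Now let $\alpha\ge1/2$ and $b=\lceil N^{1/2+\delta}\rceil$. By the same argument, w.o.p.\ the batches with $n\le N-b$ are the last batches of distinct queues. These queues have lengths $m(t-n)+V_n=N-n+O(b)$. The other $b$ queues have length $O(b)$. Finally, independence gives $\sum_{n\le N-b}V_n=N^2/2-N^2\eps+\Op(b^2)$. Since $\delta$ is arbitrary, the remaining claims follow.
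\end{proof}

\section{The effect of one extra job}\label{sec:life}

In this section we assume (A1), (A2) and $3/4\le\alpha<3/2$.

Run two sorted chains with the same inputs, from states that differ by one job. Until they coincide, one queue has length $X(k)$ in the lower chain and $X(k)+1$ in the upper chain, and all other lengths agree. We say that the lower chain has a \emph{marker} at level $X(k)$. In each slot the marker moves with the highest-ranked queue at its level. It dies, and the chains merge, when that queue has unused service.

The service variables are exchangeable, so the following rule gives the same law of $(\vq(k),X(k))_k$. In each slot the marker moves with a uniformly chosen queue at its level, except that it avoids rank $1$ when it has a choice. We use this rule in the proof of Proposition \ref{prop:life}.

The \emph{phase} of the marker is
\[
\phi(k)=k+X(k)-N\cdot\#\{l<k:\text{the marker has rank $1$ in slot } l\}.
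\]
Its increment at rank $j$ is $1-\hat s_j(k)+(a(k)-N)\mathbf 1\{j=1\}$. We use this formula also in the slot in which the marker dies. In a regular chain, visits to rank $1$ are w.o.p.\ at least $N/2$ slots apart. So over $n$ slots the drift of $\phi$ is $O(\eps(n+N))$, and its squared martingale increments sum to $\Op(n+N)$. Hence, while the marker is alive,
\begin{equation}\label{eq:phase}
\phi(k+n)-\phi(k)\prec\sqrt{n+N}\qquad(n\le\eps^{-2}).
\end{equation}

\begin{proposition}\label{prop:life}
In a $\sqrt\ell$-regular chain, a marker placed at any occupied level at time $0$ has lifetime $\Op(\ell^2)$.
\end{proposition}
\begin{proof}
Fix a small $\delta>0$ and let $T=\lceil N^\delta\ell^2\rceil$, so that $N^{1+\delta}\le T\le\min\{N^{2-\delta},\eps^{-2}\}$. We show that for each $t_0\ge4N$, w.o.p., the probability of surviving $T$ more slots given $(\vq(t_0),X(t_0))$ is at most $1/2$. Applying this to $\lceil N^\delta\rceil$ consecutive periods proves the proposition.

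Shift time so that $t_0=0$, and condition on $(\vq(0),X(0))$. By Markov's inequality, events that hold w.o.p.\ still do so under this conditioning, outside a set of negligible probability. Fix $\delta'>0$ much smaller than $\delta$. Put $H=\lceil N^{\delta'}\rceil$ and $J=[N/4,N/2]\cap\bZ$.

\emph{Step 1: ties are frequent.} Take an interval of $H$ integers that contains a point $x\in[N/5,N/2]$. Let $n=\lfloor N/4\rfloor$. We have $\sqrt\ell\le N^{1/2-c}$. So by \eqref{eq:profile}, at time $k-n$ at least $\sqrt N$ queues are within $\sqrt N$ of level $x+n$. They move as independent random walks while they are above the minimum. By the local limit theorem, each of these walks is in our interval at time $k$ with probability at least $cH/\sqrt N$. Hence w.o.p.\ every such interval contains at least two queues, at every time $k\le 2T$.

So a queue with length in $[N/5,N/2]$ has another queue within distance $H$. By (A2) and the local limit theorem, the two have equal lengths $H^2$ slots later with probability at least $c/H$. Repeating this trial $H^2$ times gives the following statement. W.o.p., every queue with length in $J$ ties with another queue within $H^4$ slots.

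\emph{Step 2: the marker spreads out.} Let $\pi_k(x)$ be the probability that the marker is alive at level $x$ at time $k$, given the inputs before slot $k$. We claim that
\begin{equation}\label{eq:spread}
\sum_{k<T}\sum_{x\in J}\E\,\pi_k(x)^2\le CH^5\sqrt T.
\end{equation}
Take two markers with the same start and the same inputs, which choose among tied queues independently. The left side of \eqref{eq:spread} is the expected number of times at which they are at the same level in $J$. Let $\Delta(k)$ be the difference of their phases, stopped when either dies. By \eqref{eq:phase}, $\E|\Delta(T)|\le H\sqrt T$. Also $|\Delta|<N$ w.o.p., so equal levels imply $\Delta=0$.

Call a slot a \emph{tie slot} if $\Delta=0$ and both markers are at a common level, above the minimum, that holds at least two queues. In a tie slot they choose different queues with probability at least $1/2$, so the drift of $|\Delta|$ is at least $c$. In any other slot, Jensen's inequality bounds this drift below by $-N\eps$ if a marker has rank $1$, and by $0$ otherwise. So the expected number of tie slots is at most $C(H\sqrt T+\eps T)\le CH\sqrt T$.

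Two markers at the same level in $J$ move together until their queue ties with another. By Step 1 this takes at most $H^4$ slots. This proves \eqref{eq:spread}.

\emph{Step 3: survival creates variance.} Let $\cY$ be the set of integers $y\in[0,2N]$ such that $T+y$ is within $H\sqrt T$ of $\phi(0)$ modulo $N$. Put $G=\sum_{y\in\cY}M_T(y)$. By \eqref{eq:profile},
\begin{equation}\label{eq:varG}
\Var G\le H|\cY|^2\ell\le CH^3T\ell.
\end{equation}
An extra job raises $G$ by one if its marker is alive at time $T$ at a level in $\cY$. Call this event a \emph{success}. Otherwise the extra job leaves $G$ unchanged.

For an occupied level $x>m(k)$, let $p_k(x)$ be the probability, given $\vq(k)$ and $X(k)=x$, that the marker succeeds and that its queue is offered positive service in slot $k$. Set $p_k(x)=0$ for other $x$. Let $j$ be a rank at level $x$. For an integer $y\ge0$, let $\Gamma_{k,j}(y)$ be the mean of $G$ given $\vq(k)$ when $\hat s_j(k)$ is set equal to $y$. This function is nonincreasing. One extra job has the same effect as one unit less of service. So, with $s^*$ the largest value of the service law,
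\[
p_k(x)=\sum_{y\ge1}\bP(s_1=y)\bigl(\Gamma_{k,j}(y-1)-\Gamma_{k,j}(y)\bigr)\le\Gamma_{k,j}(0)-\Gamma_{k,j}(s^*).
\]
Therefore
\begin{align}
\sum_{k<T}\sum_x\E\,p_k(x)^2
&\overset{(a)}\le C\sum_{k<T}\sum_j\E\Var\bigl(\Gamma_{k,j}(\hat s_j(k))\mid\vq(k)\bigr)\notag\\
&\overset{(b)}\le C\sum_{k<T}\E\Var\bigl(\E[G\mid\vq(k+1)]\mid\vq(k)\bigr)\overset{(c)}=C\Var G.\label{eq:infl}
\end{align}
Here $(a)$ holds because $0$ and $s^*$ both have positive probability. Step $(b)$ holds because the centered projections of a function on independent inputs are orthogonal, and $(c)$ is the martingale decomposition of the variance.

\emph{Step 4: conclusion.} By \eqref{eq:phase}, a marker that survives until $T$ succeeds w.o.p. It also visits rank $1$ at least once in every $3N$ slots. Between visits it descends through $J$ in steps of size at most $\smax$. So it is in $J$ and is offered positive service in at least $cT$ slots. By the Cauchy--Schwarz inequality and \eqref{eq:spread}--\eqref{eq:infl},
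\[
cT\,\bP(\text{alive at }T)\le1+\sum_{k<T}\sum_{x\in J}\E[\pi_k(x)p_k(x)]\le CH^4T^{3/4}\sqrt\ell.
\]
The survival probability is thus at most $CH^4N^{-\delta/4}$. This is less than $1/2$ if $\delta'<\delta/16$.
\end{proof}

Give the input $\hat s_j(k)$ the phase $k+j$, and the input $a(k)$ the phase $k$, both modulo $N$.

\begin{corollary}\label{cor:local}
Fix a small $\delta>0$ and let $w=\lceil N^\delta\ell\rceil$. In the stationary chain, for $0\le y\le2N$, the variable $M_0(y)$ is at negligible $L^2$ distance from a $[0,N]$-valued function of the inputs whose phases are within $w$ of $y$. For $-N\le k\le0$, the same holds for $m(k)$ and the inputs whose phases are within $w$ of $k$.
\end{corollary}
\begin{proof}
Let $\vq^\circ$ be the chain with the same inputs that starts empty at time $-N^3$. Join the empty state to $\vq(-N^3)$ by adding one job at a time. W.o.p.\ this takes at most $2N^2$ steps. All the intermediate chains lie below $\vq$, so they are uniformly $\sqrt\ell$-regular by Proposition \ref{prop:height}. By Proposition \ref{prop:life}, $\vq^\circ=\vq$ on $[-N,0]$ w.o.p.

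Now resample one input of $\vq^\circ$, in slot $l$. This changes the length of one queue at time $l+1$, by at most $CN$. Again interpolate one job at a time. The intermediate chains lie below the larger of two copies of $\vq^\circ$, so they are uniformly regular. If $l<-N-N^\delta\ell^2$, then w.o.p.\ all the markers die before time $-N$. Otherwise, \eqref{eq:sum} shows that their initial phases are within $\Op(\sqrt N)$ of the phase of the input. By \eqref{eq:phase}, these phases move by $\Op(N^{\delta/2}\ell)$ up to time $0$.

The value of $M_0(y)$ changes only if a marker is at level $y$ at time $0$. The value of $m(k)$ changes only if a marker is at a level $\Op(\sqrt\ell)$ at time $k$. For an input outside the stated range of phases, these events have negligible probability. Apply the Efron--Stein inequality to these polynomially many inputs, conditionally on the others, after truncating $m(k)$ at $N$. This gives the claim.
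\end{proof}

\section{Proof of Theorem \ref{thm}(a) using Stein's method}\label{sec:stein}

The Wasserstein distance $d_W(X,Y)$ is the supremum of $|\E f(X)-\E f(Y)|$ over $1$-Lipschitz functions $f$. The convergence in Theorem \ref{thm}(a) follows from the next result, and we obtain the variances in the course of its proof.

\begin{theorem}\label{thm:Stein}
Assume (A1), (A2) and $0<\alpha<3/2$. For every $\delta>0$,
\[
d_W\left(\frac{\qb-\E\qb}{\sqrt{\Var\qb}},\,Z\right)\le C_\delta N^{\alpha/3-1/2+\delta}.
\]
For $\alpha<3/4$ the bound improves to $CN^{-1/2}$.
\end{theorem}

We use the following case of Stein's bound for local dependence \cite[Section 3.2]{Ross}.

\begin{lemma}\label{lem:stein}
Let $B_1,\dots,B_n$ be centered functions of independent inputs, each of which shares inputs with at most two of the others. If $v=\Var\sum B_i>0$, then
\[
d_W\Bigl(v^{-1/2}\sum B_i,Z\Bigr)\le Cv^{-3/2}\sum\E|B_i|^3+Cv^{-1}\Bigl(\sum\E B_i^4\Bigr)^{1/2}.
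\]
\end{lemma}

To compute the variance we need a continuum approximation. Let $\bT=\bR/N\bZ$. Consider the measure on continuous functions $h:\bT\to\bR$ under which $h(0)$ has Lebesgue measure and $h-h(0)$ is an independent Brownian bridge of length $N$. For $\theta>0$, weight this measure by $\mathbf 1\{h\ge0\}\exp(-\theta\int_\bT h)$ and normalize it. Call the result $\mu_\theta$. It is invariant under rotations.

\begin{lemma}\label{lem:gibbs}
Up to a factor that depends only on $N$, the normalizing constant of $\mu_\theta$ is
\[
\mathcal Z(\theta)=\sum_{n\ge1}\exp\bigl(-N\omega_n(\theta^2/2)^{1/3}\bigr).
\]
Let $\alpha\le3/2$ and $\theta=\theta_0\eps$, with $\theta_0$ in a compact subset of $(0,\infty)$. Then, for $|x|\le N/2$,
\[
\|h(x)\|_p\le C_p\sqrt\ell,\qquad|\Cov(h(0),h(x))|\le C\ell e^{-c|x|/\ell},\qquad|\partial_{\theta_0}\E h(x)|\le C\sqrt\ell.
\]
\end{lemma}

\begin{proposition}\label{prop:she}
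Assume (A1), (A2) and $3/4<\alpha\le3/2$. There are $c_0>0$, numbers $\theta_N\sim2\eps/\sigma^2$, and a coupling of the stationary chain with $h\sim\mu_{\theta_N}$ such that
\[
\Bigl\|\sum_{k=1}^nm(-k)-\int_{-n}^0h(x)\,dx\Bigr\|_2\le N^{-c_0}n\sqrt\ell\qquad\text{for all integers }\ell\le n\le N.
\]
\end{proposition}

Both statements are proved in Appendix \ref{app:she}.

\begin{proof}[Proof of Theorems \ref{thm}(a) and \ref{thm:Stein}]
\emph{The case $\alpha<3/4$.} Here $N\eps\ge N^{1/4+c}$, so \eqref{eq:D} gives $D_t(-N\eps/2)<N$ w.o.p. By \eqref{eq:MD}, the bound $m\le B$ on $[t-3N,t)$ then implies $m(t)\le(B-N\eps/2)^+$. Start from Proposition \ref{prop:pool}(iv) and iterate $N$ times. We find that $m=0$ w.o.p. Each batch therefore joins an empty queue, and w.o.p.
\[
\qb=\sum_{n=1}^{3N}\bigl(a(-n)-R_{-n}(n)\bigr)^+.
\]
The terms are independent, and after centering their $L^4$ norms are $O(\sqrt N)$. The variance of a term is $N\sigma_a^2+n\sigma_s^2+o(1)$ if $n\le\E a-N^{2/3}$, and it is negligible if $n\ge\E a+N^{2/3}$. Hence $\Var\qb\sim(\sigma_a^2+\sigma_s^2/2)N^2$, and Lemma \ref{lem:stein} gives the rate $N^{-1/2}$.

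\emph{The variance for $3/4<\alpha<3/2$.} Let $w$ be as in Corollary \ref{cor:local}. That corollary shows that $\Cov(m(0),m(k))$ is negligible for $2w<|k|<N-2w$. By Proposition \ref{prop:height}, all these covariances are at most $N^\delta\ell$ in absolute value. Put $v_N=\sum_{|k|\le2w}\Cov(m(0),m(k))$. By stationarity,
\begin{equation}\label{eq:varm}
\Var\sum_{k=1}^nm(-k)=nv_N+O(N^{3\delta}\ell^3)\qquad(2w\le n\le N).
\end{equation}
Since $N\theta_N^{2/3}\to\infty$, the first term of $\mathcal Z$ dominates, also after two derivatives. So
\[
\Var\int_\bT h=(\log\mathcal Z)''(\theta_N)\sim\frac29\,2^{-1/3}\omega_1N\theta_N^{-4/3}\sim v_*N\ell^2,
\qquad v_*=\frac{\omega_1}9\Bigl(\frac{\sigma^4}2\Bigr)^{2/3}.
\]
Decrease $c_0$ if necessary so that $n=\lceil N^{c_0}\ell\rceil\le N/2$. By the covariance bound in Lemma \ref{lem:gibbs},
\[
\Var\int_{-n}^0h=\frac nN\Var\int_\bT h+O(\ell^3)\sim v_*n\ell^2.
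\]
For this $n$, the error in Proposition \ref{prop:she} is $o(\sqrt n\,\ell)$. So \eqref{eq:varm} with $3\delta<c_0$ gives $v_N\sim v_*\ell^2$. Now use \eqref{eq:varm} with $n=N$, together with \eqref{eq:sum}. The error $\Op(N)$ in \eqref{eq:sum} is $o(\sqrt N\ell)$ in $L^2$, because $\alpha>3/4$. Hence $\Var\qb\sim v_*N\ell^2$.

\emph{A lower bound for $\alpha=3/4$.} Let $-N/8\le k<0$ and $N/2\le j\le3N/4$. Resampling $\hat s_j(k)$ creates markers above level $N/3$, which w.o.p.\ are alive at time $0$. So $\Cov(\qb,\hat s_j(k))=-\sigma_s^2+o(1)$. Bessel's inequality gives $\Var\qb\ge cN^2=cN\ell^2$.

\emph{Normal approximation for $3/4\le\alpha<3/2$.} Partition $\bZ/N\bZ$ into $O(N/w)$ arcs with lengths between $3w$ and $6w$. For each arc, add the local approximations of $M_0(y)$ from Corollary \ref{cor:local} over those $y\in[0,2N]$ whose residue lies in the arc. Let $B_i$ be this sum minus its mean. Only adjacent arcs share inputs, and $\sum B_i$ is at negligible $L^2$ distance from $\qb-\E\qb$. By \eqref{eq:profile}, $\|B_i\|_4\le N^\delta w\sqrt\ell$.

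It follows that $\Var\qb\le CN^{3\delta}N\ell^2$, which completes the variance claim at $\alpha=3/4$. Since $\Var\qb\ge cN\ell^2$, both terms in Lemma \ref{lem:stein} are at most $CN^{5\delta}(\ell/N)^{1/2}$. Finally, $(\ell/N)^{1/2}=N^{\alpha/3-1/2}$ and $\delta$ is arbitrary.
\end{proof}

\section{Proof of Theorem \ref{thm}(b) and (c)}\label{sec:large}

Part (c) follows from parts (i) and (iii) of Proposition \ref{prop:pool}. For $\alpha>2$, parts (i) and (ii) suffice, and they use neither (A1) nor (A2).

For (b) we have $\ell=N$. By \eqref{eq:sum} and Proposition \ref{prop:she}, $N^{-3/2}(\qb-N^2/2-\int_\bT h)\to0$ in probability. Rescale $\bT$ to length one and $h$ by $\sqrt N$. The parameter becomes $\theta_0=N^{3/2}\theta_N\to2/\sigma^2$. Write $h=y+e$, where $y=\min h$. Before weighting, $y$ has Lebesgue measure, and $e$ is an independent Brownian bridge minus its minimum. By Vervaat's theorem, $\int e$ has the law of the Brownian excursion area \cite[equation (16)]{Jan}. The weight factors as $\mathbf 1\{y\ge0\}e^{-\theta_0y}\cdot\exp(-\theta_0\int e)$. This proves (b).\qed

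\section{Conclusion and future work}

Under (A1) and (A2), the total queue length in the discrete-time JSQ system is asymptotically Gaussian exactly when $\alpha<3/2$. It is asymptotically exponential, after centering, when $\alpha>3/2$. The growth of the variance changes at $\alpha=3/4$. No transition in the limit law occurs at $\alpha=1/2$ or $\alpha=1$, the critical values of the continuous-time model.

Two questions remain open here. At $\alpha=3/4$ we have not shown that $N^{-2}\Var\qb$ converges. Also, the central limit theorem is centered at the exact mean. For $3/4\le\alpha<3/2$ we do not give an expansion of that mean to the order of the standard deviation.

\appendix

\section{Proof of Proposition \ref{prop:pool}}\label{app:pool}

\emph{Part (i).} We have $|d|\le CN$, $\E d=-N\eps$ and $\Var d=N\sigma^2$. Taylor expansion gives $\E e^{\theta d}\le1$ for $\theta=c\min\{\eps,1/N\}$. So $\bP(Q>x)\le e^{-\theta x}$. If $\alpha>1$, the equation $\E e^{\theta d}=1$ has a root $\theta\sim2\eps/\sigma^2$. Optional stopping gives $e^{-\theta(x+N\amax)}\le\bP(Q>x)\le e^{-\theta x}$, and $N\theta\to0$.

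For the other parts we use the Hoeffding and Bernstein bounds
\[
s_i[k,k+n)=n+\Op(\sqrt n),\qquad d[k,k+n)=-nN\eps+\Op(\sqrt{nN}+N).
\]
Given $D$, Lemma \ref{lem:mom} provides an integer $K\ge2$ such that $L=\max_iq_i(0)\le N^K$ with probability at least $1-N^{-D}$. We work on this event. We prove the claims at time $T=\lceil N^{K+4}\eps^{-2}\rceil$, which suffices by stationarity.

\emph{An auxiliary system.} Let $\vq'$ be a JSQ system that never has unused service. Whenever a length would become negative, we add independent copies of $a$ to it until it is nonnegative. We call these dummy batches, and write $u_i(k)$ for their total. Start from $q_i'(0)=L+V_i$, where the $V_i$ are i.i.d.\ with $\bP(V_i=x)=\bP(a>x)/\E a$ for $x\ge0$.

\emph{Step 1: every queue is visited.} This step applies to both $\vq$ and $\vq'$. Let $N^{K+1}\le t\le T$. Let $k_i$ be the last slot in $[0,t)$ in which $i$ is chosen or $u_i>0$, and put $n_i=t-k_i-1$. Then $q_i(k_i+1)\le m(k_i+1)+CN$, and afterwards queue $i$ only loses its service. Also $\qs(t)\ge Nm(k_i+1)+d[k_i+1,t)$. So
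\begin{equation}\label{eq:age}
q_i(t)-\qs(t)/N\le CN-(1-\eps)n_i+\Op(\sqrt{n_i}+1).
\end{equation}
If there is no such slot, the same bound holds with $n_i=t$ and with $2N^K$ in place of $CN$.

For a longest queue $i$ the left side is nonnegative, so $k_i$ exists and $n_i\prec N$. Every queue $j$ satisfies $q_j(t)\ge m(k_i+1)-\smax n_i$. Hence $\max_iq_i(t)-m(t)\prec N$. Now \eqref{eq:age} shows that $k_i$ exists and $n_i\prec N$ for every $i$.

Moreover, $\qs(N^{K+1})\le CN^{K+3}$, and w.o.p.\ $d[N^{K+1},T)\le-N\eps T/4$. So w.o.p.\ some $u_i$ is positive during $[N^{K+1},T)$. If $t'-1$ is the last such slot, then
\begin{equation}\label{eq:last}
\qs(T)=\qs(t')+d[t',T)\le\qs(t')+Q(T).
\end{equation}
For the original system $m(t')=0$, so $\qs(t')\prec N^2$. Since $\qs\ge Q$, this proves (ii).

\emph{Step 2: the lower bound in (iii).} By \eqref{eq:dyn}, $q_i(t)$ is at least the sum of $a(k)-s_i[k,t)$ over those $k\in[t-N,t)$ with $i^*(k)=i$. Summing over $i$ gives $\qs(t)\ge N^2/2-N^2\eps-\Op(N^{3/2})$. By Hoeffding's inequality, the supremum that defines $Q(T)$ is attained w.o.p.\ at some $n\le N\eps^{-2}$. The inequality $\qs(T)\ge\qs(T-n)+d[T-n,T)$ now gives the lower bound.

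\emph{Step 3: the upper bounds in (iii).} Under (A1), drive $\vq$ and $\vq'$ by the same rank-indexed inputs. Then $q_{(j)}\le q'_{(j)}$ at all times, and both systems have the same sequence $d$.

A batch is assigned before its size is seen. So the law of $\vq'$ is unchanged if each queue draws its real and dummy batches from its own i.i.d.\ sequence. Then $q_i'(t)+s_i[0,t)$ is a point of a renewal process on $\{L,L+1,\dots\}$. By the choice of $V_i$, this process is stationary. Let $V_i(t,y)\ge0$ be the distance from $y+s_i[0,t)$ to the first renewal point at or above it.

For $t\ge N^{K+1}$ we have $s_i[0,t)\ge L$ w.o.p. On this event, given $L$ and the services, the $V_i(t,y)$ are i.i.d.\ copies of $V_1$ for each $y\ge0$. Therefore
\[
\sum_iV_i(t,y)=N\E V_1+\Op(N^{3/2}),\qquad N\E V_1=\frac{N\,\E[a(a-1)]}{2\E a}=\frac{N^2}2+O(N+N^2\eps).
\]

Clearly $q_i'(t)\ge m'(t)+V_i(t,m'(t))$. For an upper bound, consider $q_i'(t)$ minus the size of the last batch of queue $i$. If that batch is a dummy, this number is negative. Otherwise it equals
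\[
m'(k_i)-s_i[k_i,t)\le m'(t-1)+\max_js_j[k_i,t-1)-s_i[k_i,t)\le m'(t-1)+\Op(\sqrt N),
\]
where we used Step 1. So $q_i'(t)\le y+V_i(t,y)$ for $y=m'(t-1)+\lceil N^{1/2+\delta}\rceil$. We conclude that
\[
Nm'(t)-\Op(N^{3/2})\le\qs'(t)-N\E V_1\le Nm'(t-1)+\Op(N^{3/2}).
\]
In \eqref{eq:last} for $\vq'$ we have $m'(t'-1)\le\smax$. Hence $\qs'(T)\le N\E V_1+Q(T)+\Op(N^{3/2})$, and then $m'(T)\le Q(T)/N+\Op(\sqrt N)$. Domination gives (iii).

\emph{Part (iv).} Parts (i) and (iii) give $m\prec\sqrt N$. By Step 1, each queue is empty or has length at most $m(k_i)+a(k_i)$. By (A2), this is at most $2N$ w.o.p.\qed

\section{A renewal equation, and the proof of Proposition \ref{prop:height}}\label{app:height}

In Appendices \ref{app:height} and \ref{app:she} we assume (A1), (A2) and $3/4\le\alpha\le3/2$. We freely use $m\prec\sqrt N$ and Lemma \ref{lem:stair}. Let $\Psi$ be the standard normal distribution function, and set
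\[
r=N^{1/4},\qquad v(q)=r^2+\sigma_s^2q,\qquad f_t(k,q)=\Psi\biggl(\frac{k+q-t}{\sqrt{v(q)}}\biggr)\quad(t\in\bR,\ q\ge-\smax).
\]
Sums over slots $k$ run over $|k|\le N^4$. Define
\[
W(t)=\sum_k\bigl[f_t(k,m(k))-f_t(k,0)\bigr],\qquad
I(t)=\sum_{k,i}\bigl[f_t(k+1,0)-f_t(k+1,-u_i(k))\bigr].
\]
These are smoothed versions of the number of waiting batches and of the unused service. Let $Y=a+\sigma_s\sqrt a\,Z$, with $a$ and $Z$ independent. Put $PF(t)=\E_YF(t-Y)$, and define $\xi$ by
\begin{equation}\label{eq:renewal}
(1-P)W=\xi-N\eps+I.
\end{equation}
The functions $W,I,\xi$ and their derivatives are bounded by $N^C$ on $\bR$. The estimates below are for $|t|\le N^4/4$.

\begin{lemma}\label{lem:W}
The negative parts of $W$ and $I$ are negligible, and $W\prec\sqrt N$. For each $\delta>0$, w.o.p., $I(t)$ is negligible at every $t$ with $W(t)>N^\delta r$.
\end{lemma}
\begin{proof}
The derivative $\partial_qf_t$ is negative only where the argument of $\Psi$ exceeds $cr$, and there it is negligible. This proves the first claim. Terms of $W$ with $|k-t|>N^{1/2+\delta}$ are negligible, which proves the second.

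Put $r'=N^{\delta/2}r$ and $b=N^{(1+\delta)/2}$. If no service is unused within $r'$ slots of $t$, then $I(t)$ is negligible. So suppose that $u_{i_0}(k_0)>0$ with $|k_0-t|\le r'$. We show that $W(t)\prec r'$.

Terms with $k>k_0$ contribute $O(r')$, and terms with $k<k_0-b$ are negligible. For $k_0-b\le k\le k_0$, w.o.p.,
\[
m(k)\le q_{i_0}(k)\le s_{i_0}[k,k_0+1)\le k_0-k+r'.
\]
Since $v(m(k))\prec r^2$, the value $f_t(k,m(k))$ is then negligible unless $|k+m(k)-k_0|\le2r'$. Only $O(r')$ such slots have $m(k)=0$.

Let $k_1=k_0-\lfloor N/2\rfloor$. For the remaining slots, the queues $i=i^*(k)$ are distinct and received no batch in $[k_1,k)$. So they satisfy
\[
q_i(k_1)-s_i[k_1,k_0)=m(k)-s_i[k,k_0)=O(r').
\]
Given $\vq(k_1)$, the events $\{|q_i(k_1)-s_i[k_1,k_0)|\le Cr'\}$ are independent. Each has probability $O(r'/\sqrt N)$, by the local limit theorem. By \eqref{eq:sum}, only $\Op(\sqrt N)$ of them have a probability that is not negligible. Hence $\Op(r')$ of them occur, simultaneously for all $k_0$.
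\end{proof}

Next we express $\xi$ through the inputs. Let $\tilde q_i(k)$ be the length of queue $i$ just after the arrival in slot $k$. Let $\E_a$ denote the average over an independent batch size $a$. For a function $\varphi(k,q)$, define
\begin{align*}
\Xi[\varphi]={}&\sum_k\bigl[\varphi(k,m(k)+a(k))-\E_a\varphi(k,m(k)+a)\bigr]\\
&+\sum_{k,i}\bigl[\varphi(k+1,\tilde q_i(k)-s_i(k))-\varphi(k,\tilde q_i(k))\bigr].
\end{align*}
We call the terms of the two sums arrival terms and service terms. Up to a negligible error,
\begin{equation}\label{eq:xi}
\xi(t)=\Xi[f_t].
\end{equation}
To see this, note that $\sum_if_t(k,q_i(k))$ goes from $0$ to $N$ as $k$ runs through its range, up to negligible errors. Adding Gaussian variances gives $\E_af_t(k,q+a)=\E_Yf_{t-Y}(k,q)$. So telescoping gives
\[
N=\Xi[f_t]+I(t)+PW(t)-W(t)+\sum_k\bigl[\E_Yf_{t-Y}(k,0)-f_t(k,0)\bigr].
\]
By Poisson summation, the last sum is $\E Y=N(1-\eps)$ up to a negligible error. This proves \eqref{eq:xi}.

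Any linear combination $\varphi$ of the $f_t$ has the form $\varphi(k,q)=\Phi(k+q,v(q))$, where $\Phi(y,v)$ satisfies $\Phi_v=\frac12\Phi_{yy}$. By Taylor's formula, a service term equals
\begin{equation}\label{eq:service}
(1-s)\Phi_y+\tfrac12\bigl((1-s)^2-\sigma_s^2s\bigr)\Phi_{yy}+O\bigl(\sup(|\Phi_{yyy}|+|\Phi_{yyyy}|)\bigr).
\end{equation}
The supremum is over a neighborhood of bounded size. The first two terms have conditional mean zero.

\begin{lemma}\label{lem:noise}
Let $\sqrt N\le\lambda\le\min\{N^{1-c},\eps^{-1}\}$. For deterministic weights $|\nu_n|\le1$,
\[
\sum_{0\le n\le2\lambda^2/N}\nu_nP^n\xi(t)\prec\sqrt\lambda.
\]
\end{lemma}
\begin{proof}
Let $A_n$ be a sum of $n$ independent copies of $a$. Since $\lambda\le\eps^{-1}$, we have $A_n=nN+\Op(\sqrt{nN})$. Up to a negligible error, $P^n\xi(t)=\Xi[\varphi_n]$ with $\varphi_n(k,q)=\E f_t(k,q+A_n)$. A derivative of order $j\geq 1$ of $\Psi(y/\sqrt v)$ is $O(v^{-j/2})$, and it is negligible for $|y|>N^\delta\sqrt v$. Call a term \emph{active} if this does not make it negligible. Since $\lambda\le N^{1-c}$, each slot is active for $O(1)$ values of $n$. So we may add the squared martingale differences separately for each $n$.

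\emph{Service terms with $n\ge1$.} The variance parameter is of order $nN$. There are $O(N)$ active slots. By \eqref{eq:sum}, each has $\Op(\sqrt{nN})$ active queues. The squared martingale differences therefore sum to $\Op(\sum_n\sqrt{N/n})=\Op(\lambda)$. The remainders in \eqref{eq:service} sum to $\Op(\sum_n1/n)=\Op(1)$.

\emph{Service terms with $n=0$.} An active term has $v(\tilde q_i(k))\ge c(r^2+|t-k|)$ and $|t-k|\le3N$. Each slot has $\Op(\sqrt N)$ active queues. So the squared differences sum to $\Op(\sqrt N\sum_k(r^2+|t-k|)^{-1})=\Op(\sqrt N)$. The remainders sum to $\Op(\sqrt N/r)=\Op(N^{1/4})$.

\emph{Arrival terms.} For each $n\ge0$ there are $\Op(\sqrt{(n+1)N})$ active slots. Each gives a martingale difference of size $\Op((n+1)^{-1/2})$. The squares sum to $\Op(\lambda)$.
\end{proof}

\begin{lemma}\label{lem:max}
Let $g$ be a random function. Suppose that, w.o.p., $|g|\le N^C$ on $\bR$, and that $g\ge0$ and $(1-P)g\ge\xi-N\eps+1/N$ on $[-3N^3,3N^3]$. Then $W\le g+\Op(r)$ on $[-N^3,N^3]$.
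\end{lemma}
\begin{proof}
By \eqref{eq:renewal}, $V=W-g$ satisfies $(1-P)V\le I-1/N$. Where $V>N^\delta r$, the term $I$ is negligible by Lemma \ref{lem:W}. Since $Y\in[N/2,2N]$ w.o.p.,
\[
V(t)\le\max\Bigl\{N^\delta r,\ \sup_{[t-2N,\,t-N/2]}V^+-\frac1{2N}\Bigr\}.
\]
Iterate $N^2$ times and use $V\le W\prec\sqrt N$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:height}]
For $\alpha=3/2$ the claim is Proposition \ref{prop:pool}(iv). Otherwise, take a small $\delta>0$. Put $\lambda=N^\delta\ell$, $n_0=\lceil\lambda^2/N\rceil$ and $U=\sum_{n<n_0}(1-n/n_0)P^n\xi$. Lemma \ref{lem:noise} gives $U\prec\sqrt\lambda$ and
\[
(1-P)U=\xi-\frac1{n_0}\sum_{n=1}^{n_0}P^n\xi=\xi+\Op(N\lambda^{-3/2})=\xi+\Op(N^{-3\delta/2}N\eps).
\]
So Lemma \ref{lem:max} applies to $g=U+N^\delta\sqrt\ell$. Since $\delta$ is arbitrary,
\begin{equation}\label{eq:Wbound}
W\prec\sqrt\ell\quad\text{on }[-N^3,N^3].
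\end{equation}
By Lemma \ref{lem:W}, this also holds for $\alpha=3/2$.

Suppose that $B=m(0)\ge N^\delta\sqrt\ell$. Then $m(k)\ge3B/4$ for $0\le k\le B/(4\smax)$. Each of these slots contributes $1-o(1)$ to $W(B/2)$, so $W(B/2)\ge cB$. By \eqref{eq:Wbound}, this has negligible probability.
\end{proof}

\section{Details of proofs in Section \ref{sec:stein}}\label{app:she}

\subsection{Proof of Lemma \ref{lem:gibbs}}

Rescale $x$ by $\ell$ and $h$ by $\sqrt\ell$. The circle then has length $L=N/\ell\ge1$, and the parameter is $\theta_0$. Let $\cH=-\frac12\partial_y^2+\theta_0y$ on $(0,\infty)$, with a Dirichlet condition at $0$. Its eigenvalues are $E_n=\omega_n(\theta_0^2/2)^{1/3}$. By the Feynman--Kac formula, the normalizing constant is $\sqrt{2\pi L}\operatorname{Tr}e^{-L\cH}$. This is the classical formula \cite[equation (80)]{Jan}.

The density of $h(0)$ is $e^{-L\cH}(y,y)/\operatorname{Tr}e^{-L\cH}$. By the eigenfunction expansion, it is at most $e^{E_1}e^{-\cH}(y,y)\le Ce^{-\theta_0y}$. This gives the moment bounds. Next,
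\[
\E[h(0)h(x)]=\operatorname{Tr}\bigl(ye^{-x\cH}ye^{-(L-x)\cH}\bigr)/\operatorname{Tr}e^{-L\cH}.
\]
The operator $ye^{-\cH/4}$ is Hilbert--Schmidt, and $E_2>E_1$. For $1\le x\le L/2$, replacing each semigroup by its ground-state part therefore changes this expression by $O(e^{-cx})$. The same holds for $(\E h(0))^2$, with the same main term. This gives the covariance bound. The last bound follows from $\partial_{\theta_0}\E h(0)=-\int\Cov(h(0),h(x))\,dx$.\qed

\subsection{Proof of Proposition \ref{prop:she}}

Here $\ell\ge N^{1/2+c}$. Fix $\delta>0$, small in terms of $\alpha$, and put
\[
\eta=N^{-\delta},\qquad\lambda=N^{-\delta}\ell,\qquad\Delta=N^{-\delta/4}\sqrt\ell,\qquad\cD=\partial_\tau-\tfrac{\sigma^2}2\partial_x^2\ \text{ on }\bR\times\bT.
\]
We compare $W(t)$ with a function on $\bR\times\bT$, evaluated at the point $(t,t)$. Call an error \emph{small} if it is $\Op(N^{-\delta}\eta N\eps)$. By the choice of $\delta$, each of the following is small:
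\begin{equation}\label{eq:small}
\bigl(N^{-1/8}+\sqrt N/\lambda\bigr)N\lambda^{-3/2},\qquad\sqrt\ell\,N^{3/2}\lambda^{-3},\qquad N^2\eps\lambda^{-2}.
\end{equation}

\emph{Step 1: kernels.} Fix a smooth probability density supported in $[1,2]$, and let $\rho$ be its rescaling to $[\lambda^2,2\lambda^2]$. Put $\nu(s)=\int_s^\infty\rho$. Let $p_s$ be the heat kernel on $\bT$ with variance $\sigma^2s$, and define
\[
\chi(s,x)=\rho(s)p_s(x),\qquad\Lambda(s,x)=\nu(s)p_s(x)\mathbf 1\{s>0\}.
\]
Then $\cD\Lambda=\delta_0-\chi$, where $\delta_0$ is the Dirac mass. The derivative $\partial_s^i\partial_x^j\chi$ has supremum $O(\lambda^{-3-2i-j})$ and $L^1$ norm $O(\lambda^{-2i-j})$. It has Gaussian tails in $x$ on the scale $\lambda$.

The discrete counterparts are, with $\nu_n=\nu(nN)$,
\[
U=\sum_{n\ge0}\nu_nP^n\xi,\qquad K=\sum_{n\ge1}(\nu_{n-1}-\nu_n)P^n,\qquad
\cL F(\tau,x)=N\int_\bR\chi(\tau-t,x-t)F(t)\,dt.
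\]
We have $(1-P)U=\xi-K\xi$, and $U\prec\sqrt\lambda$ by Lemma \ref{lem:noise}. A Riemann sum with mesh $N$ in the first variable of $\chi$ gives $\cL1=1+O(N/\lambda^2)$.

Suppose that $|\partial_\tau^i\partial_x^jF|\le B\lambda^{-2i-j}$ for $i+j\le3$. Then
\begin{equation}\label{eq:taylor}
F(\tau,x)-\E_YF(\tau-Y,x-Y)=N\cD F(\tau,x)+O(BN^{3/2}\lambda^{-3}).
\end{equation}
Indeed, by periodicity we may replace the second $Y$ by $Y-N$. We then expand, using $\E(Y-N)=-N\eps$, $\Var Y=N\sigma^2+O(N\eps)$, $\|Y-N\|_3\le C\sqrt N$ and $\eps\lambda^2\le\sqrt N$.

\emph{Step 2: Gaussian approximation of the noise.} We construct a space-time white noise $\dot B$ such that
\begin{equation}\label{eq:couple}
K\xi(t)-N\sigma(\chi*\dot B)(t,t)\quad\text{and}\quad\cL\xi(\tau,x)-N\sigma(\chi*\dot B)(\tau,x)\quad\text{are small.}
\end{equation}
In the first case put $(\tau,x)=(t,t)$. Up to negligible errors, both $K\xi(t)$ and $\cL\xi(\tau,x)$ have the form $\int\psi\xi$. The function $\psi$ is deterministic, satisfies $|\psi^{(j)}|\le C_jN\lambda^{-3-j}$, and
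\begin{equation}\label{eq:psi}
\psi(t')=N\chi(\tau-t',x-t')+\Op(N^{3/2}\lambda^{-4}).
\end{equation}
Also, $\psi$ and its derivatives are negligible outside $O(\lambda^2/N)$ intervals of length $\Op(\lambda)$.

For $\cL$ these claims are immediate. For $K$, let $\gamma_v$ be the centered Gaussian density of variance $v$, and let $n$ be of order $\lambda^2/N$. Up to negligible mass, $P^n$ has the density
\[
\E\bigl[\gamma_{\sigma_s^2A_n}(z-A_n);\,A_n\ge nN/2\bigr]=\gamma_{\sigma^2nN}(z-nN)+O(\sqrt N\lambda^{-2}).
\]
Three replacements give this estimate. Replacing the variance by $\sigma_s^2nN$ costs $O(\lambda^{-2})$. Replacing the summands of $A_n$ by Gaussians, one at a time, costs $O(nN^{3/2}\lambda^{-4})$. Moving the mean to $nN$ costs $O(nN\eps\lambda^{-2})$. Since $\nu_{n-1}-\nu_n=N\rho(nN)+O(N^2\lambda^{-4})$, the claims follow.

By \eqref{eq:xi}, $\int\psi\xi=\Xi[\int\psi(t')f_{t'}\,dt']$ up to a negligible error. In \eqref{eq:service} we now have $\Phi_y=\gamma_v*\psi$ with $v=O(N)$. There are $\Op(\lambda^3)$ active service terms and $\Op(\lambda^3/N)$ active arrival terms. The remainders in \eqref{eq:service} sum to $\Op(N\lambda^{-2})$.

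By \eqref{eq:sum}, the queue of rank $j$ has $\tilde q\equiv j+\Op(\sqrt N)$ modulo $N$. So by \eqref{eq:psi}, the rest of its service term is $N\chi(\tau-k,x-k-j)(1-\hat s_j(k))$ plus a martingale difference of size $\Op(N^{3/2}\lambda^{-4})$. Likewise, an arrival term is $N\chi(\tau-k,x-k)(a(k)-\E a)$ plus a martingale difference of size $\Op(N^2\lambda^{-4})$. Hence
\begin{equation}\label{eq:linear}
\int\psi\xi=N\sum_{k}\sum_{y\in\bZ/N\bZ}\chi(\tau-k,x-y)\zeta(k,y)+\Op\bigl(N^{3/2}\lambda^{-5/2}\bigr).
\end{equation}
Here $\zeta(k,y)$ is the sum of those centered inputs $1-\hat s_j(k)$ and $a(k)-\E a$ of slot $k$ that have phase $y$.

Cut space-time into cells of $N$ consecutive slots and $b$ consecutive phases, with $b\in[\sqrt N/2,2\sqrt N]$. In $N$ consecutive slots each phase carries $N$ service inputs and one arrival. So the sum of $\zeta$ over a cell is a sum of $b$ i.i.d.\ centered variables, with variance $N\sigma^2$ and $L^p$ norms $O(\sqrt N)$. The Skorokhod embedding couples it with a Gaussian of the same variance, with error $O(\sqrt Nb^{1/4})$ in every $L^p$. Do this independently in each cell. Then choose $\dot B$ so that these Gaussians are the integrals of $\sigma\dot B$ over the cells.

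There are $\Op(\lambda^3/(Nb))$ active cells, and $\chi$ varies by $O(\sqrt N\lambda^{-4})$ within a cell. The errors from different cells are independent and centered. So the double sum in \eqref{eq:linear} differs from $\sigma(\chi*\dot B)(\tau,x)$ by $\Op((N^{-1/8}+\sqrt N/\lambda)\lambda^{-3/2})$. With \eqref{eq:small}, this proves \eqref{eq:couple}.

\emph{Step 3: the heat equation with a soft wall.} For $\eps'=(1\pm\eta)\eps$ and $\kappa>0$, consider
\begin{equation}\label{eq:she}
\cD h=\sigma\dot B-\eps'+\kappa h^-.
\end{equation}
This equation has a Lipschitz drift of gradient type. It has a unique continuous solution from any continuous initial state. It preserves the probability measure defined like $\mu_\theta$, with $\theta=2\eps'/\sigma^2$, but with the factor $\exp(-\kappa\sigma^{-2}\int(h^-)^2)$ in place of $\mathbf 1\{h\ge0\}$. This is the standard Gibbs property of such equations (cf.\ \cite{Fun}). It follows by passing to the limit in the Fourier--Galerkin approximations, which are finite-dimensional Langevin diffusions.

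Start \eqref{eq:she} from this measure at time $-N^4$, independently of everything else. For fixed $N$, the measure converges to $\mu_\theta$ as $\kappa\to\infty$, in total variation and in all moments of $h(0)$, by dominated convergence. Choose $\kappa$ so large that the total variation distance, $\E h(0)^-$ and the errors in the first $N$ moments are at most $e^{-N}$. By Lemma \ref{lem:gibbs} and Minkowski's inequality,
\begin{equation}\label{eq:hbounds}
\partial_\tau^i\partial_x^j(\chi*h)\prec\sqrt\ell\,\lambda^{-2i-j},\qquad(\chi*h)^-\text{ is negligible}.
\end{equation}
The Gaussian field $U'=\sigma\Lambda*\dot B$ satisfies $\cD U'=\sigma\dot B-\sigma\chi*\dot B$. It is H\"older continuous, and its variance is at most $C\int_0^{2\lambda^2}s^{-1/2}ds$. So $U'\prec\sqrt\lambda$.

\emph{Step 4: a pathwise upper bound.} Let $h$ solve \eqref{eq:she} with $\eps'=(1-\eta)\eps$. Put $g(t)=(\chi*h)(t,t)+U(t)+\Delta$ for $|t|\le N^4/4$, and $g=0$ elsewhere. Then $g\ge0$ w.o.p. We have $\cD(\chi*h)\ge\sigma\chi*\dot B-\eps'$. So \eqref{eq:taylor}, \eqref{eq:couple} and \eqref{eq:hbounds} give
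\[
(1-P)g\ge\xi-N\eps+\eta N\eps/2\ge\xi-N\eps+1/N\qquad\text{on }[-3N^3,3N^3].
\]
By Lemma \ref{lem:max}, $W\le g+\Op(r)$. Also,
\[
h-\chi*h=\Lambda*\cD h\ge U'-2\eps\lambda^2\ge-\Op(\sqrt\lambda).
\]
Over $N$ units of time, $\chi*h$ changes by $\Op(N\sqrt\ell/\lambda^2)$. Hence, w.o.p.,
\begin{equation}\label{eq:upper}
W(t)\le h(0,t)+2\Delta\qquad(-N\le t\le0).
\end{equation}

\emph{Step 5: a lower bound on the mean.} Let $\tilde h$ solve \eqref{eq:she} with $\eps'=(1+\eta)\eps$. Work on $\tau\in[-N^3/2,0]$. Move $1-P$ from $W$ to the kernel of $\cL$ and apply \eqref{eq:taylor} to $\chi$. The error is negligible outside a set of measure $\Op(\lambda^3/N)$. So by \eqref{eq:Wbound},
\[
\cL(1-P)W=N\cD\cL W+\Op(\sqrt\ell\,N^{3/2}\lambda^{-3}).
\]
Now apply $\cL$ to \eqref{eq:renewal}. By \eqref{eq:couple} and Lemma \ref{lem:W}, w.o.p.\ $\cD\cL W\ge\sigma\chi*\dot B-(1+\eta/2)\eps$.

Let $V=\tilde h-U'-\cL W$. On the open set $\{V>\Delta\}$ we have $\tilde h>0$. So on this set $V$ is smooth and $\cD V\le-\eta\eps/2$. It follows that $(V+\eta\eps\tau/2-\Delta)^+$ is a subsolution of the heat equation for $\tau\le0$. Its integral over $\bT$ is therefore nonincreasing. At $\tau=-N^3/2$ this integral is at most $\int(\tilde h-N)^+$, which is negligible. Taking expectations at $\tau=0$ gives
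\[
\E\tilde h(0,0)\le\int\rho(-t)\,\E W(t)\,dt+\Delta+o(1).
\]

We have $\int_\bR[f_t(k,m)-f_t(k,0)]\,dt=m$. So, up to negligible errors, $\E W$ has period one and average $\E m(0)$. The last integral is thus $\E m(0)+o(1)$. By Lemma \ref{lem:gibbs}, the means of $h$ and $\tilde h$ differ by $O(\eta\sqrt\ell)$. Hence
\begin{equation}\label{eq:lower}
\E h(0,0)\le\E m(0)+2\Delta.
\end{equation}

\emph{Step 6: conclusion.} By Proposition \ref{prop:height}, the $k$th term of $W(t)$ is negligible unless $|t-k|\le N^{\delta'}\sqrt\ell$, for any $\delta'>0$. So $\int_{-n}^0W=\sum_{k=1}^nm(-k)+\Op(\ell)$. For $\ell\le n\le N$, put
\[
\Theta=\int_{-n}^0h(0,x)\,dx-\sum_{k=1}^nm(-k).
\]
By \eqref{eq:upper}, $\Theta\ge-3n\Delta$ w.o.p. By \eqref{eq:lower}, $\E\Theta\le2n\Delta$. So $\E|\Theta|\le Cn\Delta$. Since also $\Theta\prec n\sqrt\ell$, we get $\|\Theta\|_2\le N^{-\delta/9}n\sqrt\ell$.

Finally, couple $h(0,\cdot)$ with an exact sample from $\mu_{\theta_N}$, where $\theta_N=2(1-\eta)\eps/\sigma^2$, so that they differ with probability at most $e^{-N}$. The proposition follows with $c_0=\delta/10$.\qed

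\end{document}
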